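# A WEIGHT-ENUMERATOR STRONG CONVERSE AND THE POWER COST OF ERROR BOUNDS IN TYPE-II HARQ NETWORKS WITH BINARY LINEAR CODES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Power and bandwidth in Type-II Hybrid ARQ (HARQ) networks are usually optimized for a bound on the error probability rather than for the true goodput. We study how much power this can waste. We first prove a strong converse for individual codes: on every binary memoryless symmetric channel, a binary linear code with weight enumerator $A$ is decoded correctly with probability at most $A(\theta)^{-\rho}$. For each $0<\rho<1$ we find the largest valid $\theta$.

We then consider BPSK or QPSK links with ideal interleaving, fast Rayleigh fading and maximum-likelihood decoding. An allocation designed from the union bound needs at most $2+o(1)$ times the true optimal power. One designed from erasure statistics, computable in randomized polynomial time, needs at most $1/\ln2+o(1)$ times. Both constants are sharp for these bounds. The limit is that of a growing product of minimum distance and rate, with a fixed number of rounds and goodput targets bounded away from zero. The targets are relaxed by an arbitrarily small fraction, and the per-link power limits by the same factor as the total power.

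## 1. INTRODUCTION

A Type-II HARQ receiver decodes all the transmissions of a packet jointly, whether they are repetitions (Chase combining, CC) or carry new parity bits (incremental redundancy, IR). In an OFDMA network managed from channel statistics, each link must receive enough bandwidth and power to reach a goodput target. The goodput depends on the probability that the first $l$ decoding attempts all fail, which has no usable expression. One therefore replaces it by the probability that attempt $l$ fails, and replaces that by an upper bound. The resulting allocation is feasible, but it is optimal only for the substitute problem. Comparison with the ergodic capacity cannot separate the loss due to the code from the loss due to the bounds. This separation requires a converse for the code actually in use. The converse must hold at every reliability level, because early HARQ rounds may fail most of the time.

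Ksairi, Ciblat and Le Martret [1, 2] solve the substitute problem by geometric programming, with bounds of the form $g_l/\mathrm{SNR}^{d_l}$, and [3] takes a similar route with outage probabilities. We know of no guarantee for general codes that relates such allocations to the true optimum. Joint and marginal errors are compared in [4], with a proof for a single pair of codewords under CC. Arimoto's strong converse [5, 6] sees only the length and rate of a code, while the distance-distribution bounds of [7] are aimed at error exponents.

Two lines of work are closest to ours. Samorodnitsky's inequalities [8] bound the weight enumerator by the Shannon equivocation on an erasure channel. Passing from error probability to equivocation costs a factor of the block length, hence assumptions such as $d=\omega(\log n)$ in [9, 10]. Hassani, Kudekar, Mondelli and Urbanke [12] place the conditional Rényi entropy of each fixed order between its values on two erasure channels, using Hirche's ordering [11] for the lower side. Their upper bound on block error is used below. Their lower bound on block error can be an unbounded number of decibels away from it at low SNR.

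*Our main contribution is an optimal weight-enumerator form of Arimoto's converse for binary linear codes, from which we derive the worst-case price of error bounds in HARQ allocation.* Theorem 1 gives the converse at every length and reliability level, and Theorem 2 evaluates it in Rayleigh fading. Theorem 3 compares joint and marginal errors for whole codes. For codes of large distance, Theorem 4 shows that capacity-achieving codes are the worst case on every binary symmetric-output channel. Theorem 5 and Corollary 1 give the network guarantees for BPSK and QPSK.

## 2. SYSTEM MODEL

There are $K$ links. Link $k$ has gain-to-noise ratio $G_k$, bandwidth share $\gamma_k$, symbol energy $E_k$ and $m_k$ bits per symbol. Its SNR per coded bit is $x_k=G_kE_k/m_k$. We drop the index $k$ when possible.

A uniform message $X$ of $n_b\ge1$ bits is sent in at most $L$ rounds of $n$ coded bits, and $R=n_b/n$. The first $l$ rounds form a binary linear code of length $nl$, dimension $n_b$ and minimum distance $d_l$. This covers both CC and IR.

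We adopt the ideal-interleaving model of bit-interleaved coded modulation [14]. The coded bits thus cross a binary memoryless symmetric (BMS) channel $W$, whose densities $W_0,W_1$ are exchanged by an involution of the output. Let $\mathsf C(W)$ be its capacity in bits and $Z(W)=\int\sqrt{W_0W_1}$. For BPSK or Gray QPSK in fast Rayleigh fading, a bit $c$ is received as

$$Y=\sqrt x\,H(-1)^c+\nu,\qquad H,\nu\sim\mathcal{CN}(0,1),\tag{1}$$

with $H$ known to the receiver. In this case $Z=1/(1+x)$.

Let $\hat X_l$ be the maximum-likelihood (ML) decision based on $l$ rounds, with ties broken in a fixed order. It is defined whether or not the protocol has stopped. Put

$$\pi_l=\mathbb P\{\hat X_l\ne X\},\qquad q_l=\mathbb P\{\hat X_1\ne X,\dots,\hat X_l\ne X\}.$$

With ideal error detection and feedback, the goodput is [1, Eq. (4)]

$$mR\gamma\,T,\qquad T=\frac{1-q_L}{1+\sum_{l<L}q_l}.\tag{2}$$

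**Problem 1.** *Minimize $\sum_k\gamma_kE_k$ over $\gamma_k,E_k>0$, subject to $\sum_k\gamma_k\le1$ and, for all $k$,*

$$m_kR_k\gamma_kT_k(x_k)\ge\eta_k,\qquad\gamma_kE_k\le Q_k.$$

Denote the infimum by $P^\star(\eta,Q)$.

To define the substitute problems, erase each coordinate of a linear code independently with probability $\theta$. Let $J(\theta)$ be the dimension of the subcode supported on the erased set. The weight enumerator is

$$A(\theta)=\sum_c\theta^{\mathrm{wt}(c)}=\mathbb E\,2^{J(\theta)}.$$

By [12, Theorem 1], the ML block error probability of a binary linear code on a BMS channel $W$ is at most its value on the erasure channel of parameter $Z(W)$. With Jensen's inequality this gives

$$q_l\le\pi_l\le q_l^{\rm e}:=1-\mathbb E\,2^{-J_l(Z)}\le q_l^{\rm u}:=1-\frac1{A_l(Z)}.\tag{3}$$

We call $q_l^{\rm e}$ the *erasure bound* and $q_l^{\rm u}$ the *union bound*. The latter slightly improves the usual union–Bhattacharyya bound $A_l(Z)-1$. Both increase with $Z$. Substituting them in (2) defines $T^{\rm e},T^{\rm u}$ and optimal values satisfying $P^\star\le P^{\rm e}\le P^{\rm u}$.

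## 3. A STRONG CONVERSE FROM THE WEIGHT ENUMERATOR

Consider one linear code of length $n$ and dimension $n_b$. Since $J$ is at least $n_b$ minus the number of unerased coordinates, every $s>0$ satisfies

$$M_s(\theta):=\big(\mathbb E\,2^{sJ(\theta)}\big)^{1/s}\ge2^{n_b-n}\big(1+(2^s-1)\theta\big)^{n/s}.\tag{4}$$

Note that $M_1=A$. Fix $1<\alpha<\infty$ and $\rho=1-1/\alpha$. Define $h\in[0,1]$ and, for $s\neq0$, $\theta_s\in[0,1]$ by

$$2^{-\rho h}=\frac12\int(W_0^\alpha+W_1^\alpha)^{1/\alpha},\qquad\theta_s=\frac{2^{sh}-1}{2^s-1}.\tag{5}$$

Thus $h$ is Arimoto's conditional entropy of one fair bit. It tends to $1-\mathsf C(W)$ as $\alpha\downarrow1$.

By Hölder's inequality, a decoder that outputs a list of at most $\ell$ codewords succeeds with probability at most $\ell^\rho\Psi$, where

$$\Psi=2^{-n_b}\int\Big(\sum_cW^n(y|c)^\alpha\Big)^{1/\alpha}dy.$$

We bound $\Psi$ in two steps.

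**From the channel to erasures.** This step is known [11], [12, Eq. (2a)]. We give a different proof because Section 4 needs the representation it uses.

Let $g(a,b)=a+b-(a^\alpha+b^\alpha)^{1/\alpha}$ and write

$$g(a,b)=g(1,1)\sqrt{ab}\,f(\ln(a/b)).$$

The function $f$ is even and $f(0)=1$. Put $\phi(r)=g(r,1)$. Then $0\le\phi\le\min(1,r)$, $0\le\phi'\le\min(1,r^{-\alpha})$, and

$$\phi''(r)=-(\alpha-1)r^{\alpha-2}(1+r^\alpha)^{1/\alpha-2}.$$

With $z=-\frac12+i\omega$, two integrations by parts and a beta integral give the Fourier transform of $f$:

$$g(1,1)\hat f(\omega)=\int_0^\infty r^{z-1}\phi(r)\,dr=\frac{\rho\,\big|\Gamma(1-\frac1{2\alpha}+\frac{i\omega}\alpha)\big|^2}{(\frac14+\omega^2)\,\Gamma(2-\frac1\alpha)}.$$

By the product formula for the gamma function,

$$\hat f(\omega)=\hat f(0)\prod_{j\ge0}\Big(1+\frac{\omega^2}{(j\alpha-1/2)^2}\Big)^{-1}.\tag{6}$$

The product equals $\mathbb Ee^{-\Sigma\omega^2}$, where $\Sigma$ is a sum of independent exponential variables with the summable means $(j\alpha-1/2)^{-2}$. Fourier inversion therefore gives $f(t)=\mathbb Ee^{-\Xi t^2}$ for some positive random variable $\Xi$. Decreasing functions of $\Xi$ are positively correlated, so

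$$\tfrac12[f(u+t)+f(u-t)]=\mathbb E\big[e^{-\Xi(u^2+t^2)}\cosh(2\Xi ut)\big]\ge f(u)f(t).$$

Take $u=\ln(a/b)$ and $t=\ln(W_0/W_1)$, multiply by $g(1,1)\sqrt{abW_0W_1}$, and integrate. By (5), $\int g(W_0,W_1)=\theta_{-\rho}\,g(1,1)$. Channel symmetry then yields $\int g(aW_0,bW_1)\ge\theta_{-\rho}\,g(a,b)$, that is,

$$\int(a^\alpha W_0^\alpha+b^\alpha W_1^\alpha)^{1/\alpha}\le a+b-\theta_{-\rho}\,g(a,b).\tag{7}$$

The right side is the value of the same integral for the erasure channel of parameter $\theta_{-\rho}$.

In $\Psi$, fix all outputs except the $i$th and group the codewords by their $i$th bit. The remaining integral has the form (7). Replacing the channels by erasure channels one at a time can thus only increase $\Psi$. On the erasure channel the posterior is uniform on $2^J$ words, and we obtain:

**Lemma 1.** $\Psi\le\mathbb E\,2^{-\rho J(\theta_{-\rho})}$.

**From a negative moment to a positive one.** Let $s>0$, and let $F(t_1,\dots,t_n)=\mathbb E\,2^{sJ}$ when coordinate $i$ is erased with probability $t_i$. One more erasure increases $J$ by $0$ or $1$. As a function of $t_i$ alone, $F$ is therefore of the form $F_0(1+rt_i)$ with $0\le r\le2^s-1$.

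Let $B_1,\dots,B_n$ be independent Bernoulli variables of mean $\theta_{-\rho}$. The function

$$r\mapsto\big(\mathbb E(1+rB_i)^{-\rho/s}\big)^{-s/\rho}$$

is concave, by Minkowski's inequality for negative exponents. It equals $1$ at $r=0$ and $2^{sh}$ at $r=2^s-1$. Between these points it lies above its chord, which is $1+r\theta_s$.

Hence replacing $B_i$ by the constant $\theta_s$ can only increase $\mathbb E\,F(B_1,\dots,B_n)^{-\rho/s}$, whichever other coordinates have already been replaced. Replacing them all gives:

**Lemma 2.** *For every $s>0$, $\ \mathbb E\,2^{-\rho J(\theta_{-\rho})}\le M_s(\theta_s)^{-\rho}$.*

For $s=1$, the limit $\rho\downarrow0$ is Samorodnitsky's inequality [8, 9]. The case $s=\rho$ also follows from Fortuin's comparison inequality for random-cluster measures [15].

**Optimality of $\theta_s$.** We use a change of measure, as in [6]. Define a BMS channel by

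$$V_b=2^{\rho h}\,W_b^\alpha\,(W_0^\alpha+W_1^\alpha)^{-\rho},\qquad b=0,1.$$

Then $\log_2(V_0/W_0)=\rho h+\rho\log_2\frac{V_0}{V_0+V_1}$. The divergence of $V_0$ from $W_0$, in bits, is therefore $D=\rho(h-1+\mathsf C(V))$.

Linear codes achieve the capacity of BMS channels [13]. Take such codes for $V$, with rate tending to $\mathsf C(V)$ and vanishing error. By the law of large numbers, the likelihood ratio of $V^n$ to $W^n$ is at most $2^{nD+o(n)}$ with $V^n$-probability tending to one. The same decoders thus succeed on $W$ with probability at least $2^{-nD-o(n)}$.

If this probability is at most $M_s(\theta)^{-\rho}$, then (4) forces $\frac1s\log_2(1+(2^s-1)\theta)\le h$, which means $\theta\le\theta_s$. We have proved the following theorem.

**Theorem 1.** *Let $W$ be a BMS channel, $1<\alpha<\infty$, $\rho=1-1/\alpha$ and $s>0$. For every binary linear code with equiprobable codewords and every decoder with list size $\ell$,*

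$$\mathbb P\{\text{success}\}\le\big(\ell/M_s(\theta_s)\big)^\rho.\tag{8}$$

*In particular, an ordinary decoder succeeds with probability at most $A(2^h-1)^{-\rho}$. If $\theta_s$ is replaced by any larger number in $[0,1]$, then (8) fails for some linear code with $\ell=1$.*

Inserting (4) in (8) returns Arimoto's converse. Letting $\alpha\to\infty$ gives, for ML decoding,

$$1-\pi\le1/A\big(p/(1-p)\big),\tag{9}$$

where $p$ is the error probability of an uncoded bit.

## 4. THE CONVERSE IN RAYLEIGH FADING

We now bound $\theta_\rho$ and $\theta_1$ from below on channel (1). Given $|H|^2=u$ and input $0$, the log-likelihood ratio $\Lambda$ is $\mathcal N(4xu,8xu)$. Hence

$$\int\sqrt{W_0W_1}\,e^{i\omega\Lambda}=\mathbb E\,e^{-x|H|^2(1+4\omega^2)}=\frac1{1+x(1+4\omega^2)}.$$

Differentiating $g(1,1)f(t)=2\cosh(t/2)-(2\cosh(\alpha t/2))^{1/\alpha}$ gives

$$1-4f''(0)=1/a,\qquad a:=\frac{2^\rho-1}{\alpha\rho}.$$

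Thus $a(1+4\omega^2)\hat f(\omega)/2\pi$ is a probability density. By (6), it decreases in $|\omega|$. Let $\Omega$ have this density and put $U=1/(1+4\Omega^2)$, so that $\mathbb EU=a$. Since $\theta_{-\rho}=\int\sqrt{W_0W_1}f(\Lambda)$, Fourier inversion yields

$$1-\theta_{-\rho}=\frac1a\,\mathbb E\frac{xU}{x+U}.\tag{10}$$

**Bound on $\theta_\rho$.** Jensen's inequality in (10) gives $1/\theta_{-\rho}-1\le x/a$. From (5),

$$1/\theta_\rho-1=2^\rho(1/\theta_{-\rho}-1)\le\frac{\alpha\rho}{1-2^{-\rho}}\,x.$$

**Bound on $\theta_1$.** Put $\xi=\alpha x$, $v=\alpha a=(2^\rho-1)/\rho$ and $U_1=\alpha U$. We show that $\theta_1\ge1/(1+2\xi)$, which is equivalent to

$$2^{\rho(1-h)}\le\Big(\frac{1+2\xi}{1+\xi}\Big)^\rho.\tag{11}$$

By (5) and (10), the left side is $1+\rho\,\mathbb E\frac{\xi U_1}{\xi+U_1}$.

Let $B\sim\mathrm{Beta}(1-\rho,1+\rho)$ and $U_2=1/(1+B)$. Comparing power series shows that $(1+y)^\rho=1+\rho\,\mathbb E\frac y{1+yB}$ for $0\le y\le1$. Taking $y=\xi/(1+\xi)$, the right side of (11) is $1+\rho\,\mathbb E\frac{\xi U_2}{\xi+U_2}$. Taking $y=1$ shows that $U_2$, like $U_1$, has mean $v$.

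Any positive variable $S$ of mean $v$ satisfies

$$\mathbb E\frac{\xi S}{\xi+S}=\frac{\xi v}{\xi+v}-\frac{\xi^2}{(\xi+v)^2}\,\mathcal D(S),\qquad\mathcal D(S):=\mathbb E\frac{(S-v)^2}{\xi+S}.$$

It therefore suffices to prove $\mathcal D(U_1)\ge\mathcal D(U_2)$.

The density of $2|\Omega|$ is decreasing, so it is a mixture of uniform densities on intervals $[0,\tan\psi]$. Given $\psi$, the variable $U$ has mean $a_\psi=\psi/\tan\psi$ and second moment $(a_\psi+\cos^2\psi)/2$. The classical inequality $(\sin\psi/\psi)^3\ge\cos\psi$ gives $\cos^2\psi\ge a_\psi^3$. (It holds because $\sin\psi\cos^{-1/3}\psi$ has derivative $\frac23\cos^{2/3}\psi+\frac13\cos^{-4/3}\psi\ge1$.)

Averaging over $\psi$ and using convexity, $\mathbb EU^2\ge(a+a^3)/2$. Hence $\operatorname{Var}U\ge a(1-a)^2/2$. Since $\xi+U_1\le\alpha(1+\xi)$,

$$\mathcal D(U_1)\ge\frac{v\,(1-a)^2}{2(1+\xi)}.$$

On the other hand, $\xi+U_2\ge(1+\xi)U_2$ and $\mathbb E[1/U_2]=(3-\rho)/2$, so

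$$\mathcal D(U_2)\le\frac{v\,\big((3-\rho)v-2\big)}{2(1+\xi)}.$$

Now expand $v=\sum_{j\ge0}(\ln2)^{j+1}\rho^j/(j+1)!$. All nonconstant coefficients of $a=(1-\rho)v$ are negative, so $(1-a)^2\ge(1-\ln2)^2>0.094$. All coefficients of $(3-\rho)v$ beyond the linear one are negative, so

$$(3-\rho)v-2\le0.0795+0.0276\rho-0.0737\rho^2<0.083.$$

This proves (11). Combining it with (3) and Theorem 1, we obtain:

**Theorem 2.** *On channel (1), for all $x>0$ and $1<\alpha<\infty$,*

$$\theta_1\ge\frac1{1+2\alpha x},\qquad\theta_\rho\ge\Big(1+\frac{\alpha\rho\,x}{1-2^{-\rho}}\Big)^{-1}.\tag{12}$$

*Consequently, the ML block error probability $\pi(x)$ of every binary linear code satisfies*

$$A\Big(\frac1{1+x}\Big)^{-1}\le1-\pi(x)\le A\Big(\frac1{1+2\alpha x}\Big)^{-(1-1/\alpha)}.$$

## 5. JOINT AND MARGINAL DECODING ERRORS

We next bound $\pi_l/q_l$. Linearity is not needed in this section.

**Chase combining.** Condition on $X$. For each round, form the vector of log-likelihood ratios of $X$ against the other messages. These vectors are i.i.d. Decoding succeeds after $j$ rounds exactly when the sum of the first $j$ vectors lies in a set $\mathcal K$. This set is a product of open or closed positive half-lines, so it is closed under addition and positive scaling.

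We use a cycle argument in the manner of [16]. Place the $l$ vectors on a circle. Suppose that every starting point begins an arc of length at most $l$ whose sum lies in $\mathcal K$. Concatenate such arcs until a starting point repeats. Between its two visits the circle is covered a whole number of times, so the total sum lies in $\mathcal K$.

Therefore, if round $l$ fails, some cyclic shift of the rounds fails at all $l$ attempts. Each shift does so with probability $q_l$, and hence $\pi_l\le lq_l$.

**Incremental redundancy in Gaussian noise.** Condition on all the fading. Assume that distinct messages have distinct noiseless signals in round one, so that ties have probability zero. Say that one message *beats* another at round $i$ if it is more likely given the first $i$ rounds. Let $\mathcal N_j$ be the event that the first $j$ attempts fail. For $j<l$ define

$$\mathcal F_j=\mathcal N_j\cap\{\hat X_j\text{ beats }X\text{ at round }l\},$$

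$$\mathcal G_j=\{\hat X_j=X,\text{ and some }c\notin\{\hat X_1,\dots,\hat X_j\}\text{ beats }X\text{ at round }l\}.$$

First consider $\mathcal F_j$. Condition on $X$ and the first $j$ rounds. For $i\ge j$, let $D_i$ be the log-likelihood ratio of $\hat X_j$ against $X$ at round $i$. It starts at $D_j>0$ and has independent $\mathcal N(-\sigma_i^2/2,\sigma_i^2)$ increments. Given its past and $D_l$, the variable $D_i$ is Gaussian with mean between $D_{i-1}$ and $D_l$. If both are positive, then $D_i>0$ with probability at least $1/2$. Thus

$$\mathbb P(\mathcal F_j)\le2^{l-1-j}\,\mathbb P(\mathcal F_j\cap\mathcal N_l).\tag{13}$$

Next we show that $\mathbb P(\mathcal G_j)\le\mathbb P(\mathcal F_j)$. Condition on the first $j$ rounds only, and take $c\notin\{\hat X_1,\dots,\hat X_j\}$. Let $w$ be its posterior probability and $we^u$, with $u\ge0$, that of $\hat X_j$. Let $\sigma^2$ be the variance of their remaining log-likelihood increment, and $\bar\Phi$ the Gaussian tail function.

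The message $c$ contributes exactly $w\bar\Phi(\sigma/2-u/\sigma)$ to $\mathbb P(\mathcal F_j)$. It contributes $we^u\bar\Phi(\sigma/2+u/\sigma)$ to a union bound on $\mathbb P(\mathcal G_j)$. The ratio of the Gaussian densities at these two arguments is $e^u$, and the Mills ratio is decreasing. So the second contribution is at most the first. For $\sigma=0$ the second is zero. Summing over $c$ proves the claim.

Finally, suppose that round $l$ fails and the first success occurs at $j<l$. Either $\mathcal G_j$ holds, or $\hat X_l=\hat X_i$ for some $i<j$, in which case $\mathcal F_i\setminus\mathcal N_l$ holds. By (13),

$$\pi_l-q_l\le\sum_{j<l}\big[\mathbb P(\mathcal G_j)+\mathbb P(\mathcal F_j\setminus\mathcal N_l)\big]\le\sum_{j<l}(2^{l-j}-1)\,q_l.$$

**Theorem 3.** *For any finite code with equiprobable messages and ML decoding, $q_l\le\pi_l\le c_lq_l$, where:*

1. *$c_l=l$ for CC with i.i.d. rounds on any channel;*
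2. *$c_l=2^l-l$ for IR in additive white Gaussian noise with any message-independent fading known to the receiver, provided the noiseless first-round signals are almost surely distinct.*

The second constant is optimal within a factor of two, since two codewords can already give a ratio approaching $2^{l-1}$ [4, Proposition 3].

## 6. POWER AND BANDWIDTH ALLOCATION WITH FIXED MCSs

In this section the modulation and coding scheme (MCS) of each link is fixed. The symbol $\bullet$ stands for $\rm u$ or $\rm e$. We take $s=1$ for the union bound and $s=\rho$ for the erasure bound.

**Comparison of goodputs.** We compare the true goodput on a channel $W$ with the substitute goodput on a channel $V$. Suppose that $r=Z(V)/\theta_s(W)\le1$.

An erasure pattern of parameter $Z(V)$ is obtained from one of parameter $\theta_s$ by keeping each erasure with probability $r$. A fully erased nonzero codeword remains so with probability at most $r^{d_l}$. Therefore

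$$q_l^{\rm u}(V)\le r^{d_l}A_l(\theta_1),\qquad q_l^{\rm e}(V)\le\mathbb E\min\{1,r^{d_l}2^{J_l(\theta_s)}\}\le r^{sd_l}\,\mathbb E\,2^{sJ_l(\theta_s)}.\tag{14}$$

The first $l$ decisions form a list of size at most $l$. Theorem 1 and (14) thus give

$$q_l^\bullet(V)^{1/s}\le l\,r^{d_l}\,(1-q_l(W))^{-1/\rho}.$$

Let $0<\epsilon<1/L$ and suppose $r^{d_1}\le\epsilon^{1+2/\rho}$. Then $1-q_l(W)\ge\epsilon$ implies $q_l^\bullet(V)\le\epsilon^{s/\rho}\le\epsilon$. In every case, therefore, $q_l^\bullet(V)\le q_l(W)+\epsilon$. The denominator in (2) grows by a factor of at most $1+(L-1)\epsilon$. If $1-q_L(W)\ge\epsilon$, the new numerator is at least $1-\epsilon$. This proves:

**Lemma 3.** *Let $0<\epsilon<1/L$. If $Z(V)\le\theta_s(W)\,\epsilon^{(1+2/\rho)/d_1}$ and $1-q_L(W)\ge\epsilon$, then $T^\bullet(V)\ge(1-L\epsilon)\,T(W)$.*

**Arbitrary modulations.** As $\alpha\downarrow1$, the point $\theta_s(W)$ tends respectively to

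$$z^{\rm u}=2^{1-\mathsf C(W)}-1,\qquad z^{\rm e}=1-\mathsf C(W).$$

If $Z(V)<z^\bullet$, fix $\alpha$ with $Z(V)<\theta_s(W)$. For each $\epsilon$, Lemma 3 gives $T^\bullet(V)\ge T(W)-L\epsilon$ once $d_1$ is large. This also holds when $1-q_L(W)<\epsilon$, since then $T(W)<\epsilon$.

If $Z(V)>z^\bullet$, use CC with linear codes that achieve the capacity of $W$. Then $T(W)\to1$. Vanishing error on a noisy channel also forces $d_1\to\infty$. However, $q_1^{\rm u}(V)\to1$ by (4) in the first case. In the second case $q_1^{\rm e}(V)\to1$, because the unerased fraction $1-Z(V)$ is below the limiting rate.

**Theorem 4.** *Fix $L$ and BMS channels $W,V$ with $0<\mathsf C(W)<1$. If $Z(V)<z^\bullet$, every sequence of binary linear HARQ schemes with $d_1\to\infty$ satisfies $\liminf\,(T^\bullet(V)-T(W))\ge0$. If $Z(V)>z^\bullet$, some such sequence has $T(W)\to1$ and $\limsup T^\bullet(V)\le1/2$.*

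For the union bound, the condition says that the cutoff rate of $V$ exceeds the capacity of $W$. The classical gap for random codes [13] is thus the worst case over all linear HARQ schemes of large distance.

**A guarantee for every code.** We now specialize to channel (1). There $p=\frac12(1-\sqrt{x/(1+x)})$, so

$$\frac p{1-p}=(\sqrt{1+x}+\sqrt x)^{-2}\ge\frac1{2+4x}.$$

Also $1-q_l\le\sum_{j\le l}(1-\pi_j)\le l(1-\pi_l)$. By (9) and Theorem 3,

$$A_l\Big(\frac1{2+4x}\Big)-1\le\frac{\pi_l}{1-\pi_l}\le l\,c_l\,\frac{q_l}{1-q_l}.$$

Let $\chi=\max_{l\le L}(lc_l)^{1/d_l}$. Dividing the argument of $A_l$ by $\chi$ divides the left side by at least $lc_l$. Hence, for every $l$,

$$q_l^{\rm u}\big(\chi(4x+2)-1\big)\le q_l(x).\tag{15}$$

**The sharp factors.** Put $\kappa^{\rm u}=2$, $\kappa^{\rm e}=1/\ln2$ and $\Delta=\min_kd_{k,1}R_k/L$. Assume

$$0<\epsilon<\frac1L,\qquad\epsilon\le\min_k\frac{\eta_k}{m_kR_k},\qquad\delta:=\sqrt{\frac{\ln(1/\epsilon)}\Delta}\le\frac1{10}.\tag{16}$$

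Choose $\rho=\delta$. By (12), $\theta_s\ge1/(1+\beta x)$, where $\beta=2\alpha$ or $\beta=\alpha\rho/(1-2^{-\rho})$. The inequalities $ue^{-u/2}\le1-e^{-u}\le u$ show that, in both cases,

$$\alpha/\ln2\le\beta\le\kappa^\bullet\alpha2^{\rho/2}\le\kappa^\bullet(1+1.6\delta).$$

Consider one link at a feasible point of Problem 1. Since $\gamma\le1$, we have $1-q_L\ge T\ge\epsilon$. From (4), (8) and (12),

$$2^{n_b}e^{-\alpha xnL}\le A_L\Big(\frac1{1+2\alpha x}\Big)\le L\epsilon^{-1/\rho}\le e^{(\delta+\delta^2)\Delta}.$$

As $\Delta\le n_b$, it follows that $\alpha x\ge(\ln2-0.11)R/L$. Hence $\beta x\ge0.84R/L$.

Set $\tau=(2\delta+\delta^2)R/L$ and $x'=(1+\beta x)e^\tau-1$. Then $\tau d_1\ge(1+2/\rho)\ln(1/\epsilon)$, so Lemma 3 gives $T^\bullet(x')\ge(1-L\epsilon)T(x)$. By convexity, $e^\tau-1\le2.34\,\delta R/L$. Therefore

$$x'=\beta x+(1+\beta x)(e^\tau-1)\le(1+5.2\delta)\beta x\le\kappa^\bullet(1+8\delta)\,x.$$

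Keeping every $\gamma_k$ and multiplying every $E_k$ by $\kappa^\bullet(1+8\delta)$ thus meets the targets $(1-L\epsilon)\eta_k$ in the substitute problem.

**Sharpness.** Take one BPSK link with CC, $G=1$ and no power limit. Fix $x_0>0$, with capacity $\bar R$, and take linear codes that achieve it. Then $\Delta\to\infty$. For the target $\eta=\bar R/2$ we have $P^\star\le(1+o(1))\,\eta x_0/\bar R$. Moreover $x_0/\bar R\to\ln2$ as $x_0\downarrow0$, as (17) below shows.

Fix $0<b<\kappa^\bullet\ln2$. We claim that $q_l^\bullet(x)\to1$ uniformly over $lx\le bR$. For the union bound, (4) gives $A_l(Z)\ge2^{n_b}e^{-nlx/2}\ge e^{n_b(\ln2-b/2)}$. For the erasure bound, the number of unerased bits has mean and variance at most $bn_b$ with $b<1$, so $J_l\to\infty$ in probability.

Consider any feasible point of the substitute problem with a fixed target $\eta'>0$. Let $j$ be the least integer with $jx>bR$. For large $n$, feasibility forces $j\le L$, and then $T^\bullet(x)\le(1+o(1))/j$. Thus $\gamma\ge(1-o(1))j\eta'/R$, and $\gamma x\ge(1-o(1))b\eta'$. Letting $b\uparrow\kappa^\bullet\ln2$, $\eta'\uparrow\eta$ and $x_0\downarrow0$ brings the ratio of the powers arbitrarily close to $\kappa^\bullet$. We arrive at the following theorem.

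**Theorem 5.** *Let every link use a binary linear CC or IR scheme with ML decoding on channel (1).*

1. *For all codes, the goodput targets met by a feasible point of Problem 1 are also met under both error bounds, with the same bandwidths, after each $x_k$ is replaced by $\chi_k(4x_k+2)-1$.*
2. *Under (16), with $\lambda=\kappa^\bullet(1+8\delta)$,*
$$P^\bullet\big((1-L\epsilon)\eta,\ \lambda Q\big)\le\lambda\,P^\star(\eta,Q).$$
3. *For every $L$, the constants $\kappa^{\rm u}=2$ and $\kappa^{\rm e}=1/\ln2$ cannot be lowered, even for one link without a power limit.*

**Monomial bounds.** The bound $g_l/x^{d_l}$ of [1] has no constant-factor guarantee. Indeed $\pi_L\ge p^{d_L}$ and $xp\to1/4$, so validity at all SNRs requires $g_L\ge4^{-d_L}$. Positive goodput then requires $x>1/4$. In the example above this costs at least $\eta'/(4R)$, and the ratio to $P^\star$ is unbounded as $R\to0$.

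Two small changes repair this. Let $z_l$ solve $A_l(z_l)=2$, put $g_l=z_l^{-d_l}$, and use

$$\min\{1,\ g_l(1+x)^{-d_l}\}.$$

Because $(A_l(\theta)-1)/\theta^{d_l}$ is nondecreasing, this expression is at least $q_l^{\rm u}$, and $g_l\theta^{d_l}\le A_l(\theta)$ for all $\theta$. It therefore obeys the first inequality of (14), and part 2 of Theorem 5 holds for it with the constant $2$.

## 7. MCS SELECTION

The proof of part 2 changes neither the bandwidths nor the MCSs. It remains valid when each link chooses from a finite list $\mathcal M$ of BPSK or QPSK schemes and uses an integer number of the $N$ subcarriers. Condition (16) is then imposed on every scheme in the list.

The erasure bound can be estimated from a generator matrix. Give the coordinates independent uniform marks in $[0,1]$, and erase those with marks below $Z$. Let $I$ be independent, with $\mathbb P\{I=i\}=2^{-i}$ for $i\ge1$. Put $\zeta=\inf\{Z:J_l(Z)\ge I\}$, or $\zeta=2$ if this set is empty. Then $q_l^{\rm e}=\mathbb P\{\zeta<Z\}$, and one Gaussian elimination produces one sample of $\zeta$.

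Draw $S$ samples. Add $\epsilon/2$ to the empirical frequency of $\{\zeta<Z\}$, clip at $1$, and call the result $\tilde q_l$. By the Dvoretzky–Kiefer–Wolfowitz inequality [17],

$$q_l^{\rm e}\le\tilde q_l\le q_l^{\rm e}+\epsilon\quad\text{for all }Z,$$

except with probability at most $2e^{-S\epsilon^2/2}$. On this event, the proof of Lemma 3 applies to $\tilde q_l$ with $1-2L\epsilon$ in place of $1-L\epsilon$. The $\tilde q_l$ are step functions, so only their jump points need to be examined. A standard dynamic program then solves the estimated problem exactly.

**Algorithm 1** (allocation from generator matrices, with $\lambda=(1+8\delta)/\ln2$)

1. For each scheme and round, compute $\tilde q_l$ from $S=\lceil2\epsilon^{-2}\ln(2L|\mathcal M|/p_0)\rceil$ samples.
2. For each link $k$ and each $1\le i\le N$, find the least power $w_k(i)\le\lambda Q_k$ at which some scheme reaches estimated goodput $(1-2L\epsilon)\eta_k$ on $i$ subcarriers. Set $w_k(i)=\infty$ if there is none.
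3. Set $\Pi_0\equiv0$ and $\Pi_k(j)=\min_{1\le i\le j}[w_k(i)+\Pi_{k-1}(j-i)]$, an empty minimum being $\infty$.
4. Return the allocation attaining $\Pi_K(N)$.

**Corollary 1.** *Assume channel (1), ML receivers, condition (16) for all schemes in $\mathcal M$, and $\epsilon\le1/(4L)$. Suppose that the true joint MCS, subcarrier and power problem is feasible. With probability at least $1-p_0$, Algorithm 1 returns an allocation with true goodputs at least $(1-2L\epsilon)\eta_k$, link powers at most $\lambda Q_k$, and total power at most $\lambda$ times the true optimum. Its operation count is polynomial in $K$, $N$, $L$, $|\mathcal M|$, the code lengths, $1/\epsilon$ and $\ln(1/p_0)$.*

The algorithm never runs an ML decoder on the fading channel and never computes a weight enumerator.

## 8. NUMERICAL RESULTS

The values below are evaluations of formulas, not simulations. Letting $\alpha\downarrow1$ in (10) gives the capacity of channel (1):

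$$\mathsf C(x)=\frac1{\ln2}\int_{-\infty}^{\infty}\frac{x\operatorname{sech}(\pi\omega)}{1+x(1+4\omega^2)}\,d\omega.\tag{17}$$

By Theorem 4, the worst-case SNR ratio at a given $x$, for codes of large distance, is $(1/z^\bullet-1)/x$.

| SNR per coded bit | Capacity (bits) | Union bound | Erasure bound |
|---|---|---|---|
| $x\to0$ | $\to0$ | 3.01 dB | 1.59 dB |
| $1/8$ | 0.148 | 2.86 dB | 1.41 dB |
| $1/3$ | 0.310 | 2.76 dB | 1.29 dB |
| $1$ | 0.566 | 2.66 dB | 1.15 dB |

Condition (16) requires distances far larger than those of short convolutional codes. Such codes are covered by Theorems 1–3 and by part 1 of Theorem 5. For CC with $d_1=10$ and any $L$, we have $\chi\le3^{1/15}$. The union-bound goodput at SNR $4.31x+1.16$ is then at least the true goodput at $x$, whatever the packet length. Likewise, Theorem 2 with $\alpha=2$ shows that every linear code with $\pi(x)\le0.01$ has $q^{\rm u}(4x)<0.02$.

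## 9. CONCLUSION

On every BMS channel, the weight enumerator of a binary linear code bounds its probability of correct decoding from both sides, and the evaluation point in our converse is optimal. This allows HARQ allocations to be compared with the true optimum for the codes in use. For BPSK and QPSK in fast Rayleigh fading, with large distance–rate product and the relaxations of Theorem 5, the worst-case price is 3.01 dB for the union bound and 1.59 dB for the efficiently computable erasure bound. For larger constellations, Theorem 4 gives the asymptotic price at each SNR, but we have not bounded it uniformly.
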